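\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cut}{\textsc{Cut}}
\newcommand{\Eval}{\textsc{Evaluate}}
\allowdisplaybreaks

\title{Learning Max-Min Fair Allocations\\ from the Name of the Worst-Off Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit max-min fair allocation problem of Harada, Ito and Sumita, $m$ items are allocated to $n$ agents in each of $T$ rounds so as to maximize the smallest cumulative utility. Their algorithm observes the value of every allocated item and has regret $\tilde O(m\sqrt T)$. We show that $\sqrt T$ regret is possible without observing any value. After each round, our algorithm is told only which agent currently has the smallest cumulative utility.

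For $n\ge3$, its regret is $\tilde O(m\sqrt{(m+n)T})$. We also prove a lower bound of $\Omega(m^{3/2}\sqrt{T/n})$, which holds even if the utilities of all agents are revealed. Hence, for every fixed $n\ge 3$, the minimax regret is $\tilde\Theta(m^{3/2}\sqrt T)$, and one name is worth as much as the whole utility vector. Two agents are harder than three: their minimax regret is $\tilde\Theta(m^{4/3}T^{2/3})$. These results allow items to be left unallocated. If this is forbidden, the regret is still $\mathrm{poly}(m,n)\cdot\tilde O(\sqrt T)$ for $n\ge3$, but it is linear in $T$ for $n=2$.
\end{abstract}

\section{Introduction}

This paper asks how much feedback is needed to learn a max-min fair allocation. Our starting point is the \emph{bandit max-min fair allocation} (BMMFA) problem of Harada, Ito and Sumita~\cite{HIS}. A service lends the same $m$ items to $n$ agents in each of $T$ rounds. Valuations are additive, and the value of an item to an agent is drawn afresh in each round from an unknown distribution on $[0,1]$. The service wants the smallest total utility to be as large as possible. Regret $\tilde O(m\sqrt T)$ is achieved in~\cite{HIS} under semi-bandit feedback, where every agent reports a number, on a common scale, for every item received.

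This is a strong requirement, and it is at odds with a classical attraction of the max-min criterion. Unlike the sum of utilities, the minimum can be justified using only comparisons of utility levels~\cite{Hammond,DG}. It is natural to ask whether such comparisons also suffice for learning. We study a very weak form of them, which we call \emph{worst-off feedback}:
\begin{quote}
After each round, the algorithm is told the name of one agent whose cumulative utility is smallest. It observes nothing else.
\end{quote}
In the lending example, the service collects no ratings and hears only from its least satisfied customer.

It is easy to equalize utilities with this feedback, by serving whoever is named. However, a wasteful allocation can be just as equal as an optimal one. The name does not change if the same amount is added to every utility, and this common amount is exactly what we want to maximize. So the algorithm never sees its own reward, or even the scale of the values, and it is not clear that sublinear regret is possible.

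\subsection{Our Contributions}

We determine the dependence of the minimax regret on $T$, up to logarithmic factors, for every number of agents. When items may be withheld, we also determine the dependence on $m$ for each fixed $n$. Table~\ref{tab} gives the bounds. The basic model of~\cite{HIS} allocates every item in every round, and its extension to matroid constraints allows withholding. We treat both conventions.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Agents & Withholding & Upper bound & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
$n\ge3$ & allowed & $\tilde O(m\sqrt{(m+n)T})$ (Theorem~\ref{thm:main}) & $\Omega(m^{3/2}\sqrt{T/n})$\\
$n=2$ & allowed & $\tilde O(m^{4/3}T^{2/3})$ (Theorem~\ref{thm:two}) & $\Omega(m^{4/3}T^{2/3})$\\
$n\ge3$ & forbidden & $\tilde O(m^2n^2\sqrt T)$ (Theorem~\ref{thm:complete}) & $\Omega(m^{3/2}\sqrt{T/n})$\\
$n=2$ & forbidden & $O(mT)$ (trivial) & $\Omega(mT)$\\
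\bottomrule
\end{tabular}
\caption{Regret under worst-off feedback.}
\label{tab}
\end{table}

For fixed $n\ge3$, the regret exceeds the semi-bandit bound by a factor of $\sqrt m$. Our lower bound shows that this factor is already incurred when each agent reports the exact value of its whole bundle. Replacing all those numbers by one name costs only logarithmic factors. Theorem~\ref{thm:main} also tolerates errors: an adversary may name any agent whose utility is within a margin of order $\sqrt T$ of the minimum.

\paragraph{Upper Bound}
The algorithm shrinks a polytope of nearly optimal fractional allocations. To do so, it must tell which of two such allocations gives the higher common utility. Withholding items would reveal this, but doing so on the required scale costs $T^{2/3}$. We instead use the fact that the objective is not additive over rounds. An agent can lend items to others for a long time and then be repaid in kind. This leaves the expected final utilities unchanged, but it changes who is worst off in the meantime.

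The main step is Lemma~\ref{lem:eval}. It shows that a constant number of bisection searches with such loans, among any three fixed agents, compares the two allocations. Its accuracy does not depend on any gap or condition number of the instance. Since the scale of the values is unknown, the algorithm cannot tell when its measurements become unreliable. We choose the phase lengths so that errors occur only after they have become harmless.

\paragraph{Lower Bound}
As in~\cite{ABL,HIS}, we split the items into independent blocks. For $n\ge3$, two agents with small values compete for many items, and each item is hidden in the noise of its bundle. For $n=2$, we use instances on which the law of the difference of the two utilities is the same unless items are withheld.

\subsection{Relation to Learning in Games and Partial Monitoring}

In~\cite{HIS}, BMMFA is viewed as a zero-sum game in which one player chooses an allocation and the other chooses an agent. The worst-off agent is the move that the second player would make under fictitious play with the realized payoffs. In these terms, we show that the first player can secure the value of the game by watching only the opponent's moves. Blum and Dutz~\cite{BD} study a question of this kind for symmetric win--lose--tie games against behaviorally biased opponents.

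The rates $\sqrt T$, $T^{2/3}$ and $T$ are familiar from partial monitoring~\cite{BFPRS,KLK}, and our two-agent lower bound follows the usual argument about paying for information. The general upper bounds for partial monitoring do not apply here, since both the feedback and the reward depend on the whole history.

\subsection{Other Related Work}

Numerical feedback is assumed in bandits with knapsacks or concave objectives~\cite{BKS,AD} and in bandit models of fair division~\cite{YKAI,LTS}. The closest work with nonnumerical feedback that we know of is by Liu, Kempe and Micha~\cite{LKM}. Their learner proposes allocations and receives one witness to a violation of EF1 or PROP1. Valuations there are deterministic, and the goal is to find a fair allocation in few proposals. Bu et al.~\cite{Bu} compute fair allocations by asking an agent to compare two bundles. Our feedback provides no such comparison, and Lemma~\ref{lem:eval} has to construct one. Liu et al.~\cite{rank} study external regret when the learner sees a ranking of its own actions by instantaneous or time-averaged utility. Our feedback instead compares the coordinates of a vector reward. We know of no earlier sublinear regret bound under worst-off feedback.

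The outer loop of our algorithm is phased elimination for linear bandits, with the error propagation argument of Lattimore, Szepesv\'ari and Weisz~\cite{LSW}. It uses volumetric spanners~\cite{HK,BMV}. What is new is the way the measurements are obtained.

\section{Model}\label{sec:model}

There are $n\ge2$ agents and a set $M$ of $m$ items. The values $v^t_{ie}\in[0,1]$ are mutually independent, and $v^t_{ie}$ has an unknown distribution $D_{ie}$ with mean $\mu_{ie}$. The algorithm knows $n$, $m$ and $T$. The set of fractional allocations is
\[
\cX=\Bigl\{x\in[0,1]^{n\times m}:\ \sum_{i}x_{ie}\le1\text{ for all }e\in M\Bigr\}.
\]
An allocation is \emph{complete} if all these sums equal $1$. We write $x_i$ for row $i$ and $\one$ for the all-ones vector in $\mathbb R^m$. Inequalities between vectors or matrices are entrywise.

In round $t$, the algorithm chooses a $0$-$1$ matrix $a^t\in\cX$. Let $U_i(t)=\sum_{s\le t}\sum_e v^s_{ie}a^s_{ie}$. After round $t$, the algorithm observes only an index $I_t$ with
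\[
U_{I_t}(t)\le\min_iU_i(t)+\kappa .
\]
Subject to this condition, $I_t$ is chosen by an adversary who sees the past. We call $I_t$ the \emph{named} agent and put $I_0=1$. The tolerance $\kappa$ is $0$ except in Theorem~\ref{thm:main} and its proof.

Let $\ALG=\min_iU_i(T)$. Following~\cite{HIS}, fix a sequence of allocations that maximizes the smallest expected utility, let $\OPT$ be its smallest realized utility, and put $R_T=\E[\OPT-\ALG]$. We also define
\[
P=\max_{x\in\cX}\min_i\mu_i\cdot x_i,\qquad \bar R_T=TP-\E[\ALG].
\]
Every policy, even one that knows the distributions, satisfies $\E[\min_iU_i(T)]\le\min_i\E[U_i(T)]\le TP$. Hence $R_T\le\bar R_T$. We prove upper bounds on $\bar R_T$ and lower bounds on $R_T$.

We have $P\le m/n$, and we may assume $P>0$. In the analysis, we measure utility in units of $P$. Put
\[
\nu_i=\frac{\mu_i}{P},\qquad u_i=\frac{U_i}{P},\qquad L=\ln(4mnT^4),\qquad \Lambda=\frac LP,\qquad\Gamma=\frac{L+\kappa}{P}.
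\]
The \emph{spread} is $\max_iu_i-\min_iu_i$. An allocation $x$ is \emph{$\eps$-balanced} if $|\nu_i\cdot x_i-1|\le\eps$ for all $i$, and a set is $\eps$-balanced if all its members are. By scaling down the rows of an optimal allocation, we obtain $x^*\in\cX$ with $\nu_i\cdot x_i^*=1$ for all $i$. In particular, $\nu_i\cdot\one\ge1$.

To \emph{play} $x\in\cX$ means to give each item $e$ to agent $i$ with probability $x_{ie}$, independently across items. Suppose that $x^t$ is played in round $t$. Over an interval of rounds, the \emph{gain} $g$ of agent $i$ is the increase of $u_i$, and its \emph{planned gain} is $\bar g=\sum_t\nu_i\cdot x^t_i$.

\begin{lemma}\label{lem:clean}
With probability at least $1-1/T$, the following holds for all agents, all intervals and all $\lambda\in(0,1]$:
\begin{equation}\label{eq:noise}
|g-\bar g|\le3\sqrt{\Lambda\bar g}+2\Lambda\le\lambda\bar g+5\Lambda/\lambda .
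\end{equation}
\end{lemma}

\begin{proof}
Given the past, the utility $X$ of an agent in one round is a sum of independent $[0,1]$ variables. If $\bar X$ is its conditional mean, then the conditional expectation of $e^{\theta X}$ is at most $e^{(\theta+\theta^2)\bar X}$ for $|\theta|\le1$. Apply Markov's inequality to the resulting supermartingales. Take a union bound over agents, intervals and $\theta=\pm2^{-k}$ with $0\le k<2mT$. With probability at least $1-1/T$, we get $|g-\bar g|\le|\theta|\bar g+\Lambda/|\theta|$ in all these cases. If $\bar g\le\Lambda$, use $|\theta|=1$. Otherwise use $|\theta|\in(\frac12\sqrt{\Lambda/\bar g},\sqrt{\Lambda/\bar g}]$, which is available because $\bar g/\Lambda\le mT$. This proves the first inequality. The second follows from the AM--GM inequality.
\end{proof}

We call an execution \emph{clean} if \eqref{eq:noise} holds throughout.

\section{Algorithm}\label{sec:alg}

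The algorithm has an integer parameter $W$. After an initialization, it runs in phases with accuracies $\eps=\eps_0,\eps_0/2,\eps_0/4,\dots$, where $\eps_0=10^{-5}$. In each phase we put
\[
B=W/\eps,\qquad\delta=c\,\eps/\sqrt m,
\]
where $c\le1/10$ is a small absolute constant. A measurement will take about $B$ rounds, waste about $W$ of them, and have accuracy about $\delta$.

\paragraph{Initialization}
We run one \emph{session} for each item $e$ and each reference agent $j\in\{1,2\}$. In every round of the session, only the currently named agent is served. An agent $i\ne j$ receives item $e$ the first $W$ times it is served, and the fractional bundle $\one/m$ afterwards. Agent $j$ always receives $\one/m$. The session ends as soon as some agent has been served $2W$ times. All sessions together take at most $4mnW$ rounds.

For $i\ne j$, consider the part of the session up to the $W$th service of $i$, or the whole session if there is no such service. If $i$ and $j$ are served $N$ and $N'$ times in this part, put $r^j_{ie}=N'/\max\{N,1\}$. The initial estimate is
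\[
\hat\nu_{ie}=r^1_{ie}\quad(i\ne1),\qquad\hat\nu_{1e}=r^2_{1e}\cdot\frac1m\sum_{e'}r^1_{2e'} .
\]

\paragraph{Cuts}
For a polytope $K\subseteq\cX$ and an estimate $\hat\nu$, let $\hat P=\max_{x\in K}\min_k\hat\nu_k\cdot x_k$ and
\[
\Cut(K,\hat\nu,\eps)=\{x\in K:\ |\hat\nu_k\cdot x_k-\hat P|\le\eps\hat P/2\text{ for all }k\}.
\]
If this set is empty, \Cut{} returns $K$ instead.

\paragraph{Duels}
After the initialization, all information comes from Algorithm~\ref{alg:duel}. It takes two agents $i\neq j$, a \emph{base} $z\in\cX$, and a \emph{probe} $p\in\cX$ with $2z-p\in\cX$. The first step brings all agents to roughly the same utility. The second ties $i$ and $j$ well below the others. The third tests which of the two gains less from $p$, and the fourth repays what was lent.

\begin{algorithm}[ht]
\caption{Duel between $i$ and $j$ with base $z$ and probe $p$}
\label{alg:duel}
\begin{algorithmic}[1]
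\STATE Start with $A=\emptyset$. In each of $200W$ rounds, add the currently named agent to $A$ and play $z$ with the rows outside $A$ set to zero.
\STATE In each of $50W$ rounds, play $z$ with row $i$ set to zero unless $i$ is currently named, and row $j$ set to zero unless $j$ is currently named.
\STATE Play $p$ for $B$ rounds. The agent named at the end of this step is the \emph{outcome}.
\STATE Play $2z-p$ for $B$ rounds.
\end{algorithmic}
\end{algorithm}

\paragraph{Phases}
From duels we build a procedure $\Eval(x,y,k)$ that estimates $(\nu_k\cdot y_k)/(\nu_1\cdot x_1)$. It is described together with its analysis in Section~\ref{sec:eval}. A \emph{spanner} of a compact set $Y\subseteq\mathbb R^m$ is a list of $2m$ points of $Y$, with repetitions allowed, that maximizes the determinant of the sum $V$ of their outer products. Here $V$ is regarded as an operator on the linear span of $Y$. Algorithm~\ref{alg:main} puts these parts together.

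\begin{algorithm}[ht]
\caption{Allocation under worst-off feedback ($n\ge3$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Run the initialization and set $K\leftarrow\Cut(\cX,\hat\nu,\eps_0)$.
\FOR{$\eps=\eps_0,\eps_0/2,\eps_0/4,\dots$}
\STATE Fix any $x\in K$.
\FOR{$k=1,\dots,n$}
\STATE Choose $y^1,\dots,y^{2m}\in K$ whose $k$th rows form a spanner of $\{y_k:y\in K\}$, with operator $V$.
\STATE Set $\hat\nu_k\leftarrow\sum_{s=1}^{2m}\Eval(x,y^s,k)\,V^{-1}y^s_k$.
\ENDFOR
\STATE Set $K\leftarrow\Cut(K,\hat\nu,\eps/2)$.
\ENDFOR
\end{algorithmic}
As soon as the next duel does not fit in the remaining rounds, play any point of $K$ until the end.
\end{algorithm}

\section{Regret Analysis}

Our main result is the following theorem, in which $C$ is a large absolute constant.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $T\ge m^2$ and $0\le\kappa\le P\sqrt T/(2m\sqrt{m+n})$. Algorithm~\ref{alg:main} with $W=\lceil C\sqrt{(m+n)T}/m\rceil$ satisfies
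\[
R_T\le\bar R_T=O\bigl(m\sqrt{(m+n)T}\,\ln^2(mnT)\bigr).
\]
The algorithm knows neither $P$ nor $\kappa$.
\end{theorem}

We first choose $c$ small enough and then $C$ large enough. The constants hidden in Lemmas~\ref{lem:init} and~\ref{lem:eval} depend on neither. Note that $W\ge C\sqrt m$. The main case of the proof is
\begin{equation}\label{eq:H}
W\ge C(m+n)\Gamma .
\end{equation}
Since $m\Gamma\ge m/P\ge n$, this implies $W\ge Cn(1+\Gamma)$. It also implies that
\[
\eps^*:=Cm\Lambda/W
\]
is at most $1$. We will see that measurements are reliable as long as $\eps\ge\eps^*$.

\subsection{Initialization and Cuts}

\begin{lemma}\label{lem:init}
In a clean execution, the spread is at most $7\Gamma$ throughout the initialization. If, in addition, $\lambda=\sqrt{m\Gamma/W}$ is below a small absolute constant, then there is $\gamma>0$ such that
\[
|\gamma\hat\nu_k\cdot x_k-\nu_k\cdot x_k|=O(\lambda)(\nu_k\cdot x_k+1)\qquad\text{for all }x\in\cX\text{ and all }k.
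\]
\end{lemma}

\begin{proof}
The planned gain in one round is at most $1/P\le\Lambda$, so the gain is at most $6\Lambda$. Only an agent within $\Gamma$ of the minimum is served, and the minimum never decreases. This proves the bound on the spread.

Hence the gains of two agents over an interval differ by at most $14\Gamma$. Since $\Gamma/\lambda=\lambda W/m$, inequality~\eqref{eq:noise} shows that their planned gains satisfy
\begin{equation}\label{eq:close}
|\bar g'-\bar g|=O(\lambda)(\bar g+W/m).
\end{equation}
Put $\bar\nu_k=\nu_k\cdot\one/m\ge1/m$. On the interval that defines $r^j_{ie}$, we get $|\bar\nu_jN'-\nu_{ie}N|=O(\lambda)(\nu_{ie}N+W/m)$. If $N<W$, this interval is the whole session. Then some agent has planned gain at least $W/m$, and \eqref{eq:close} gives $\nu_{ie}N\ge W/(2m)$. So, whether $N=W$ or $N<W$, dividing by $N$ yields
\[
|\bar\nu_jr^j_{ie}-\nu_{ie}|=O(\lambda)(\nu_{ie}+1/m).
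\]
Averaging over $e$ gives $\frac1m\sum_er^1_{2e}=(1+O(\lambda))\bar\nu_2/\bar\nu_1$. Therefore $|\bar\nu_1\hat\nu_{ie}-\nu_{ie}|=O(\lambda)(\nu_{ie}+1/m)$ for all $i$ and $e$. The claim follows with $\gamma=\bar\nu_1$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $x^*\in K$, $\eps\le1$ and $\lambda\le\eps/100$. Suppose that, for some $\gamma>0$, we have $|\gamma\hat\nu_k\cdot x_k-\nu_k\cdot x_k|\le\lambda(\nu_k\cdot x_k+1)$ for all $x\in K$ and all $k$. Then $\Cut(K,\hat\nu,\eps)$ contains $x^*$ and is $\eps$-balanced.
\end{lemma}

\begin{proof}
We have $|\gamma\hat\nu_k\cdot x^*_k-1|\le2\lambda$ for all $k$, and every $x\in K$ has some $k$ with $\nu_k\cdot x_k\le1$. Thus $|\gamma\hat P-1|\le2\lambda$, and $x^*$ survives the cut. If $x$ survives, then $|\gamma\hat\nu_k\cdot x_k-1|\le0.6\eps$. This implies $\nu_k\cdot x_k\le2$, and hence $|\nu_k\cdot x_k-1|\le0.6\eps+3\lambda\le\eps$.
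\end{proof}

The next fact is known~\cite{BMV}; we include its short proof.

\begin{lemma}\label{lem:spanner}
Let $y^1,\dots,y^{2m}$ be a spanner of $Y$, and let $y\in Y$. The coefficients $\xi_s=y^\top V^{-1}y^s$ satisfy $y=\sum_s\xi_sy^s$ and $\sum_s|\xi_s|\le\sqrt{2m}$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $V$. The numbers $(y^s)^\top V^{-1}y^s$ sum to at most $m$, so one of them is at most $1/2$. Replacing that point by $y$ multiplies $\det V$ by at least $(1+y^\top V^{-1}y)/2$. By maximality, $\sum_s\xi_s^2=y^\top V^{-1}y\le1$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Duels}

\begin{lemma}\label{lem:duel}
Assume a clean execution, \eqref{eq:H} and $\eps\ge\eps^*$. Consider a duel that starts with spread at most $100W$ and has a $10\eps$-balanced base $z$. Suppose that $p_j\le z_j$, and that $p_k\ge z_k$ for all $k\notin\{i,j\}$. Put $\phi=\nu_i\cdot p_i-\nu_j\cdot p_j$. Then either the outcome is $i$ and $\phi\le\delta$, or the outcome is $j$ and $\phi\ge-\delta$. Moreover, the duel ends with spread at most $100W$.
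\end{lemma}

\begin{proof}
Put $\eta=10^{-4}$, so that $z$ is $\eta$-balanced.

\emph{Step 1.} We show that this step ends with spread at most $W$. Measure time from its start, and utilities from the minimum at that time. Let $\ell_k\in[0,100W]$ be the initial utility of agent $k$, and let $t_k$ be the time at which $k$ joins $A$. Put $R=200W$ and $h=1+6\Gamma/\eta$. By \eqref{eq:H}, $(n+2)h\le W/2$. By \eqref{eq:noise}, an agent served for $s$ consecutive rounds has a gain within $3\eta s+5\Gamma/\eta$ of $s$.

We claim that if exactly $r$ agents have joined at times before $t\le R$, then every other agent $k$ satisfies
\begin{equation}\label{eq:join}
\ell_k\ge(1-3\eta)t-rh.
\end{equation}
This is clear for $t=0$. For $t\ge1$, let $l$ be the agent named at time $t-1$. By induction, $\ell_l\ge(1-3\eta)t_l-(r-1)h$. So at time $t-1$ we have $u_l\ge(1-3\eta)(t-1)-(r-1)h-5\Gamma/\eta$. Since $\ell_k\ge u_l-\Gamma$, the claim follows.

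Taking $t=R$ in \eqref{eq:join} shows that every agent joins. Taking $t=t_k$ then shows that $k$ ends the step with utility at least $(1-3\eta)R-nh$. On the other hand, the first agent to join starts at utility at most $\Gamma$. Comparing with this agent at time $t_k$ gives $\ell_k\le2\Gamma+(1+3\eta)t_k+5\Gamma/\eta$. Thus $k$ ends with utility at most $(1+3\eta)R+2h$. The spread is therefore at most $6\eta R+(n+2)h\le W$.

\emph{Step 2.} Put $\omega=\delta B/10=cW/(10\sqrt m)\le W/100$. The planned gain of any agent over the whole duel is at most $3B$. We have $\Lambda B\le W^2/(Cm)$, $\Lambda\le\Gamma\le W/(Cm)$ and $W\ge C\sqrt m$. For large $C$, it follows that
\[
3\sqrt{3\Lambda B}+2\Lambda+\Gamma+2\le\omega.
\]
So every gain within the duel differs from the planned gain by at most $\omega-\Gamma-2$.

Now measure time from the start of Step~2, and utilities from the minimum at that time. All agents start in $[0,W]$. Call the agents other than $i$ and $j$ \emph{bystanders}. At time $t$, every bystander has utility at least $(1-\eta)t-\omega$. At most one of $i$ and $j$ is served in each round, so $\min\{u_i,u_j\}\le W+(1+\eta)t/2+\omega$. Hence only $i$ or $j$ can be named from time $3W$ on.

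Both are served at least once. Otherwise, one stays at utility at most $W$, while the other is still named at time $50W-1$ with utility at least $46W$. Just before the last service of $i$ we have $u_i\le u_j+\Gamma$, and this service adds at most $\omega-\Gamma$. The same holds with $i$ and $j$ exchanged. So, at the end of the step,
\[
|u_i-u_j|\le\omega,\qquad u_i,u_j\le26.1W,\qquad 49.9W\le u_k\le52W\ \text{ for every bystander }k.
\]

\emph{Steps 3 and 4.} In Step~3, agent $j$ gains at most $B+10W+\omega$, and every bystander gains at least $B-10W-\omega$. So the outcome is $i$ or $j$. If it is $i$, then $B\phi\le3\omega+\Gamma\le\delta B$. If it is $j$, then $B\phi\ge-\delta B$ in the same way. Over Steps~3 and~4 together, every agent has a gain within $20W+\omega$ of $2B$. The final spread is at most $92W+2\omega\le100W$.
\end{proof}

\subsection{Evaluating an Allocation}\label{sec:eval}

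This is the only place in the proof of Theorem~\ref{thm:main} that needs three agents. Call a phase \emph{sound} if the execution is clean, \eqref{eq:H} holds, $\eps\ge\eps^*$, the polytope $K$ is $\eps$-balanced, and the phase starts with spread at most $100W$.

\begin{lemma}\label{lem:eval}
For $n\ge3$, there is a procedure $\Eval(x,y,k)$, defined for $x,y\in K$, that runs $O(\ln(1/\delta))$ duels and has the following properties.
\begin{itemize}
\item[(a)] Whatever the outcomes are, every duel is feasible, and its base satisfies $(1-9\eps)w\le z\le w$ for some $w\in K$.
\item[(b)] In a sound phase, it returns $(\nu_k\cdot y_k)/(\nu_1\cdot x_1)+O(\delta)$, and every duel ends with spread at most $100W$.
\end{itemize}
\end{lemma}

\begin{proof}
All statements about accuracy below refer to a sound phase. In such a phase, (a) makes every base $10\eps$-balanced, so Lemma~\ref{lem:duel} applies to each duel in turn.

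\emph{Bisection.} Let $G$ and $H$ be matrices with $z\pm G,\ z\pm H\in\cX$. Suppose that their rows outside $\{i,j\}$ are nonnegative and that their $j$th rows are nonpositive. Consider the probes $p(\theta)=z+(1-\theta)G+\theta H$ for $\theta\in[0,1]$, and let $\phi(\theta)$ be as in Lemma~\ref{lem:duel}. Since $0\le p(\theta)\le2z$, the affine function $\phi$ has slope at most $6$ in absolute value. Suppose that $\phi(0)\le0\le\phi(1)$.

Start with the interval $[0,1]$ and run a duel at its midpoint. Keep the right half if the outcome is $i$, and the left half otherwise. Then $\phi\le\delta$ always holds at the left endpoint, and $\phi\ge-\delta$ at the right endpoint. After $\lceil\log_2(1/\delta)\rceil$ duels, the midpoint $\theta\in(0,1)$ satisfies $|\phi(\theta)|\le4\delta$. The procedure will use $O(1)$ such bisections.

\emph{Comparing two agents under one allocation.} For $w\in K$ and $i\ne j$, take $z=(1-4\eps)w$. Let $G$ have the single nonzero row $G_i=-3\eps z_i$, and let $H$ have the single nonzero row $H_j=-3\eps z_j$. The conditions above hold, and bisection gives
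\begin{equation}\label{eq:inter}
\frac{1-3\eps\theta}{1-3\eps(1-\theta)}=\frac{\nu_i\cdot w_i}{\nu_j\cdot w_j}+O(\delta).
\end{equation}
The left side always lies in $[1-3\eps,1+4\eps]$. Since
\[
\frac{\nu_k\cdot y_k}{\nu_1\cdot x_1}=\frac{\nu_k\cdot y_k}{\nu_i\cdot y_i}\cdot\frac{\nu_i\cdot y_i}{\nu_i\cdot x_i}\cdot\frac{\nu_i\cdot x_i}{\nu_1\cdot x_1},
\]
it remains to estimate $(\nu_i\cdot y_i)/(\nu_i\cdot x_i)$ within $O(\delta)$ for \emph{one} agent $i$ of our choice. The argument $k$ plays no further role, and from now on $\{i,j,k\}=\{1,2,3\}$.

\emph{The base.} Put $w=(x+y)/2\in K$. For $l=2,3$, let $\rho_l$ be the estimate \eqref{eq:inter} of $(\nu_1\cdot w_1)/(\nu_l\cdot w_l)$. Put $\rho_l=1$ for all other $l$. All remaining duels use the base with rows $z_l=(1-6\eps)\rho_lw_l$. It always satisfies $(1-9\eps)w\le z\le(1-2\eps)w$. The three numbers $\nu_l\cdot z_l$ with $l\le3$ differ by $O(\delta)$.

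\emph{Loans.} Regard unallocated items as held by a dummy agent $0$, so that $x_0=\one-\sum_{l\ge1}x_l$, and likewise for $y$ and $w$. For each item, match the agents whose share falls from $x$ to $y$ with those whose share rises. This gives vectors $F^{ll'}\in\mathbb R^m_{\ge0}$, for distinct $l,l'\in\{0,\dots,n\}$, such that
\[
y_l-x_l=\sum_{l'}(F^{l'l}-F^{ll'}),\qquad|y_l-x_l|=\sum_{l'}(F^{l'l}+F^{ll'}).
\]
Put $S^{ll'}=S^{l'l}=(F^{ll'}+F^{l'l})/4$. Then $\sum_{l'}S^{ll'}\le w_l/2$. In particular, both $l$ and $l'$ hold the bundle $S^{ll'}$ under $w$, so either can lend it to the other and be repaid.

A \emph{loan} by an agent $l\in\{1,2,3\}$ is specified by bundles $0\le b^{l'}\le S^{ll'}$, for $l'\in\{0,\dots,n\}\setminus\{l\}$. It is the matrix $G$ with rows
\[
G_l=-\eps w_l-\sum_{l'}b^{l'},\qquad G_{l'}=b^{l'}\quad(l'\ne0,l).
\]
We also allow $\eps w_{l'}$ to be added to one receiving row $l'$. The \emph{size} of the loan is $|G|=-\nu_l\cdot G_l$. The \emph{empty} loan has all $b^{l'}=0$, and its size is $\eps_l:=\eps\,\nu_l\cdot w_l\in[\eps/2,2\eps]$. The \emph{full} loan has all $b^{l'}=S^{ll'}$, and we denote its size by $\tau_l$. Every loan by $l$ has size in $[\eps_l,\tau_l]$.

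Every loan satisfies $z\pm G\in\cX$. Indeed, each row $l'$ of $G$ is at most $(1/2+\eps)w_{l'}\le z_{l'}$ in absolute value. The sum of the rows of $G$ is at most $w_0/2+\eps(\one-w_0)$ in absolute value, while the sum of the rows of $z$ is at most $(1-2\eps)(\one-w_0)$.

Let $G$ be a loan by $i$ with $G_j=0$, and let $H$ be a loan by $j$. Put $Q=|H|+\nu_i\cdot H_i$. Then $\phi(\theta)=-(1-\theta)|G|+\theta Q+O(\delta)$. For small $c$, we have $\phi(0)\le0\le\phi(1)$. So bisection gives
\begin{equation}\label{eq:weigh}
\frac{\theta}{1-\theta}=\frac{|G|+\xi}{Q-\xi}\qquad\text{for some }\xi=O(\delta).
\end{equation}
We call this \emph{weighing $G$ against $H$}. It estimates $|G|/Q$ with relative error $O(\delta/\min\{|G|,Q\})$, which is always $O(c)$.

\emph{Choosing the agent.} For each ordered pair $(i,j)$, take the full loan of $i$ with $b^j$ set to zero, and weigh it against the empty loan of $j$. For a fixed $i$, the sizes of the two loans weighed in this way sum to a number in $[\tau_i,2\tau_i]$. So we learn each $\tau_i/\eps$ up to a constant factor. From now on, $i$ is the agent with the smallest estimate. Thus $\tau_i=O(\min\{\tau_j,\tau_k\})$.

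\emph{Two units of measurement.} Put $Q_j=\tau_j+\nu_i\cdot S^{ij}$ and $Q_k=\tau_k+\nu_i\cdot S^{ik}$. Every loan $G$ by $i$ has size $O(\min\{Q_j,Q_k\})$. Weighing it against the full loan of $j$ or of $k$ therefore returns
\begin{equation}\label{eq:units}
\frac{|G|+O(\delta)}{Q_j}\quad\text{if }G_j=0,\qquad\qquad\frac{|G|+O(\delta)}{Q_k}\quad\text{if }G_k=0,
\end{equation}
respectively. Let $f=\nu_i\cdot(y_i-x_i)$, so $|f|\le2\eps$. Write $f/4=f'+f''$, where
\[
f'=\tfrac14\,\nu_i\cdot(F^{ji}-F^{ij}),\qquad f''=\tfrac14\sum_{l\ne i,j}\nu_i\cdot(F^{li}-F^{il}).
\]
The number $f'$ is the difference of the sizes of two loans by $i$ with zero $k$th row. Similarly, $f''$ is the difference of the sizes of two loans by $i$ with zero $j$th row. So \eqref{eq:units} gives us
\begin{equation}\label{eq:parts}
\frac{f'+O(\delta)}{Q_k}\qquad\text{and}\qquad\frac{f''+O(\delta)}{Q_j}.
\end{equation}

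\emph{Converting between the units.} The numbers $f'$ and $f''$ can be far larger than their sum. To add them, we need $Q_k/Q_j$ with a relative error $\zeta=O(c)$ such that $|\zeta f'|=O(\delta)$. Put
\[
\alpha=\eps_i+\nu_i\cdot S^{ij},\qquad\alpha'=\eps_i+\nu_i\cdot S^{ik},\qquad\alpha''=\eps_i+\sum_{l\notin\{1,2,3\}}\nu_i\cdot S^{il}.
\]
These are sizes of loans by $i$. Since $|f'|\le\alpha$ and $|f'|\le\eps/2+|f''|$, we have
\begin{equation}\label{eq:fprime}
|f'|\le\min\bigl\{\alpha,\ 3\max\{\alpha',\alpha''\}\bigr\}.
\end{equation}
Use \eqref{eq:units} to estimate $\alpha/Q_k$, $\alpha'/Q_j$, $\alpha''/Q_j$ and $\alpha''/Q_k$.

Suppose first that the estimate of $\alpha''/Q_j$ is at least that of $\alpha'/Q_j$. Then $\alpha'=O(\alpha'')$, so $|f'|=O(\alpha'')$. The quotient of the last two estimates gives $Q_k/Q_j$ with relative error $O(\delta/\alpha'')$, as required.

Otherwise $\alpha''=O(\alpha')$, and \eqref{eq:fprime} gives $|f'|=O(\alpha_0)$, where $\alpha_0=\min\{\alpha,\alpha'\}$. For distinct $l,l'\in\{1,2,3\}$, let $G^{ll'}$ be the loan with row $l$ equal to $-(S^{ll'}+\eps w_l)$, row $l'$ equal to $S^{ll'}+\eps w_{l'}$, and all other rows zero. Put $\beta=|G^{ji}|$ and $\beta'=|G^{ki}|$. Weigh $G^{ik}$ against $G^{ji}$, then $G^{ij}$ against $G^{ki}$, and finally $G^{ji}$ against $G^{ki}$. These three weighings estimate
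\[
r_1=\frac{\alpha'}{\alpha+\beta},\qquad r_2=\frac{\alpha}{\alpha'+\beta'},\qquad r_3=\frac{\beta}{\beta'}.
\]
For all positive $\alpha,\alpha',\beta,\beta'$, clearing denominators verifies the identity
\begin{equation}\label{eq:triangle}
\frac{\alpha'}{\alpha}=\frac{1+r_3/r_2}{1/r_1+r_3}.
\end{equation}
The estimate of $r_3$ may have relative error much larger than $\delta/\alpha_0$. However, by \eqref{eq:weigh}, it is exactly $\tilde\beta/\tilde\beta'$ for some positive $\tilde\beta=\beta+O(\delta)$ and $\tilde\beta'=\beta'+O(\delta)$. Replacing $\beta,\beta'$ by $\tilde\beta,\tilde\beta'$ keeps \eqref{eq:triangle} valid, and it changes $r_1$ and $r_2$ by factors $1+O(\delta/\alpha_0)$. The estimates of $r_1$ and $r_2$ also have relative error $O(\delta/\alpha_0)$. All terms in \eqref{eq:triangle} are positive. So substituting the three estimates gives $\alpha'/\alpha$ with relative error $O(\delta/\alpha_0)$. Together with the estimates of $\alpha/Q_k$ and $\alpha'/Q_j$, this gives $Q_k/Q_j$ with relative error $O(\delta/\alpha_0)$, as required.

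\emph{Conclusion.} Converting and adding the two numbers in \eqref{eq:parts} gives $(f/4+O(\delta))/Q_j$. Applying \eqref{eq:units} to the empty loan of $i$ gives $(\eps_i+O(\delta))/Q_j$. Their quotient, multiplied by $4\eps$, is
\[
\frac{f+O(\delta)}{\nu_i\cdot w_i}\bigl(1+O(\delta/\eps)\bigr)=\frac{f}{\nu_i\cdot w_i}+O(\delta),
\]
because $|f|\le2\eps$. Let $\psi$ be this number, truncated to $[-1,1]$. Then $(2+\psi)/(2-\psi)=(\nu_i\cdot y_i)/(\nu_i\cdot x_i)+O(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose first that \eqref{eq:H} fails, that is, $PW<C(m+n)(L+\kappa)$. The assumption on $\kappa$ gives $C(m+n)\kappa\le PW/2$. Hence
\[
\bar R_T\le PT\le2C(m+n)LT/W\le2Lm\sqrt{(m+n)T}.
\]

Now assume \eqref{eq:H} and consider a clean execution. Since $\sqrt{m\Gamma/W}\le C^{-1/2}$, Lemmas~\ref{lem:init} and~\ref{lem:cut} show that the first polytope contains $x^*$ and is $\eps_0$-balanced. The first phase starts with spread at most $7\Gamma\le100W$.

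Consider a sound phase with $x^*\in K$, and put $\gamma=\nu_1\cdot x_1$. Lemmas~\ref{lem:spanner} and~\ref{lem:eval} give
\[
|\gamma\hat\nu_k\cdot y_k-\nu_k\cdot y_k|=O(\delta\sqrt m)=O(c\eps)\qquad\text{for all }y\in K\text{ and all }k.
\]
For small $c$, this is at most $\eps/200$. By Lemma~\ref{lem:cut}, the next polytope contains $x^*$ and is $\eps/2$-balanced. By induction, every phase with $\eps\ge\eps^*$ is sound. Later phases may remove $x^*$, but the polytopes are nested and nonempty. Thus, in \emph{every} phase, $K$ is $\max\{\eps,\eps^*\}$-balanced.

A duel is run only if $B\le T$, and then $\eps\ge1/T$. So there are $O(L)$ phases, each with $O(mnL)$ duels. By Lemma~\ref{lem:eval}(a), the planned gain of every agent in Steps~3 and~4 of any duel is at least
\[
2B(1-10\eps-\eps^*)=2B(1-\eps^*)-20W.
\]
Steps~1 and~2 take $250W$ rounds, and the initialization takes at most $4mnW$ rounds. The final stretch has fewer than $250W+2B$ rounds, each with planned gain at least $1-\eps-\eps^*$. Therefore the total planned gain of every agent is at least $(1-\eps^*)T-O(mnL^2W)$. This bound is trivially true if the horizon ends during the initialization.

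By \eqref{eq:noise} with $\lambda=\eps^*$, every agent has $u_k(T)\ge(1-2\eps^*)T-O(mnL^2W)$. Executions that are not clean contribute at most $P$ to the regret. Using $P\le m/n$ and $\eps^*P=CmL/W$, we obtain
\[
\bar R_T=O\bigl(mLT/W+m^2L^2W\bigr)=O\bigl(m\sqrt{(m+n)T}\,L^2\bigr).
\]
This completes the proof. \qed

\begin{remark}\label{rem:poly}
We do not know how to compute the spanners in polynomial time. One can instead use $2$-approximate barycentric spanners~\cite{AK}, which need polynomially many linear programs over $K$. The bound $\sqrt{2m}$ in Lemma~\ref{lem:spanner} then becomes $2m$. With $\delta=c\eps/m$, $\eps^*=Cm^2\Lambda/W$, $W=\lceil C\sqrt{(m^2+n)T}/m\rceil$, and $m^2+n$ in place of $m+n$ in \eqref{eq:H}, the same proof gives regret $\tilde O(m\sqrt{(m^2+n)T})$ for $\kappa=0$.
\end{remark}

\subsection{Two Agents}

For two agents, the initialization alone achieves the optimal rate.

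\begin{theorem}\label{thm:two}
For $n=2$ and $T\ge m$, there is an algorithm with $\bar R_T=O\bigl(m^{4/3}T^{2/3}\sqrt{\ln(2mT)}\bigr)$.
\end{theorem}

\begin{proof}
Run the initialization with $W=\lceil(T/m)^{2/3}\rceil$. Then play a maximizer $\hat x\in\cX$ of $\min_k\hat\nu_k\cdot x_k$ in all remaining rounds. Put $\lambda=\sqrt{m\Lambda/W}$. If $\lambda$ is small and the execution is clean, Lemma~\ref{lem:init} and a comparison with $x^*$ give $\nu_k\cdot\hat x_k\ge1-O(\lambda)$. By \eqref{eq:noise}, $\bar R_T=O(PmW+\lambda PT)$. This bound is trivial if $\lambda$ is not small. The theorem follows from $P\le m$ and $\lambda P\le m\sqrt{L/W}$.
\end{proof}

\subsection{Extension to Complete Allocations}

With three or more agents, a bystander can absorb the items that would have been withheld. This gives a result for the basic model of~\cite{HIS}, with only the feedback changed.

\begin{theorem}\label{thm:complete}
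For $n\ge3$, there is an algorithm that allocates every item in every round and has $\bar R_T=O\bigl(m^2n^2\sqrt T\ln^2(mnT)\bigr)$.
\end{theorem}

\begin{proof}
The bound is trivial if $T<m$. Otherwise put $W=\lceil C\sqrt T\rceil\ge C\sqrt m$, and redefine $\Gamma=(L+m)/P$. If \eqref{eq:H} fails, then $PT\le(m+n)(L+m)\sqrt T$, and we are done. So assume \eqref{eq:H}.

We may take $x^*$ to be complete. Indeed, its unallocated bundle is worthless to some agent, since otherwise sharing it would improve every agent. Give the bundle to that agent.

\emph{The algorithm.} A \emph{catch-up} gives all items to the named agent in each round, and stops as soon as every agent has been named. It ends with spread at most $m/P\le\Gamma$. One agent is never served in it, so the minimum rises by at most the initial spread. We make three changes to Algorithm~\ref{alg:main}.
\begin{enumerate}
\item The first cut is applied to the set of complete allocations instead of $\cX$.
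\item Step~1 of a duel is replaced by a catch-up, after which we check whether the rest of the duel fits in the horizon. In Steps~2--4, any item left unallocated by the random rounding goes to a fixed bystander.
\item The initialization has one session for each pair $(i,e)$, with reference $j=1$ if $i\ne1$ and $j=2$ otherwise. Each session is preceded by a catch-up. When $i$ is named it receives $e$, and when $j$ is named it receives $\one/m$. In both cases the remaining items go to a third agent. Any other named agent receives all items. The session ends when $i$ or $j$ has been served $W$ times. We compute $r^j_{ie}$ from the whole session.
\end{enumerate}

\emph{Correctness.} We require \eqref{eq:noise} both for total gains and for gains that exclude the leftover items. By the proof of Lemma~\ref{lem:clean}, this has probability at least $1-2/T$. During a session, $|u_i-u_j|\le\Gamma$. At its end, either $N=W$ or agent $j$ has planned gain at least $W/m$. So the estimate in Lemma~\ref{lem:init} holds with the same proof. In a duel, the catch-up leaves spread at most $W$, and leftovers only raise a bystander. So the claim about the outcome in Lemma~\ref{lem:duel} holds whatever the initial spread. As before, $K$ is $\max\{\eps,\eps^*\}$-balanced in every phase.

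\emph{Regret.} Call a round \emph{full} if the named agent is assigned the bundle $\one$. Consider an interval in which $\min_ku_k$ rises by at most $D$. From its start to the end of an agent's last full round in it, that agent gains at most $D+\Gamma$. By \eqref{eq:noise}, the corresponding planned gain is $O(D+\Gamma)$. Each full round contributes at least $1$ to the planned gain of the agent served. So the interval contains $O(n(D+\Gamma))$ full rounds.

In a session, the minimum stays at most $u_i$, so it rises by at most $(m+W)/P$. Leftovers are handed out in at most $2W$ rounds. Hence the session has $O(nmW/P)$ rounds and ends with spread $O(mW/P)$.

In Steps~3 and~4 of a duel, the average leftover fraction of each item is at most $9\eps$, because $w$ in Lemma~\ref{lem:eval}(a) is complete. So every agent's planned gain over Steps~2--4 is within $O(mW/P+\eps^*B)$ of $2B$. By \eqref{eq:noise} with $\lambda=\eps^*$, the duel ends with spread $O(mW/P+\eps^*B)$.

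There are $O(mnL^2)$ sessions and duels, and the values of $B$ over all duels sum to at most $T$. Therefore the sessions and catch-ups together take $O(m^2n^2L^2W/P+n\eps^*T)$ rounds. Each of these rounds costs at most $P$. The other rounds are treated as in the proof of Theorem~\ref{thm:main}. We conclude that $\bar R_T=O(m^2n^2L^2W+mnLT/W)$.
\end{proof}

\section{Lower Bound}

The lower bounds hold under feedback from which the name can be computed, with ties broken by index.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C'$ such that every randomized algorithm has the following regret on some instance.
\begin{itemize}
\item[(i)] If $n\ge3$, $m\ge C'$ and $T\ge mn$, then $R_T=\Omega(m^{3/2}\sqrt{T/n})$, even if $U_1(t),\dots,U_n(t)$ are observed after each round.
\item[(ii)] If $n=2$, $m\ge2$ and $T\ge\max\{m,C'\}$, then $R_T=\Omega(m^{4/3}T^{2/3})$, even if $U_1(t)-U_2(t)$ is observed after each round. If allocations must be complete, then $R_T=\Omega(mT)$.
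\end{itemize}
\end{theorem}

We first bound what a sum reveals about one of its terms.

\begin{lemma}\label{lem:kl}
Let $0<q\le1/2$ and $0<\Delta\le q/4$. Let $Z$ be a sum of $r$ independent Bernoulli variables with means in $\{q-\Delta,q+\Delta\}$. Let $Z'$ be obtained by switching one of these means. Then $\KL(Z\|Z')\le30\Delta^2/(qr)$.
\end{lemma}

\begin{proof}
Let the switched mean be $q_1$ in $Z$ and $q_0$ in $Z'$. Generate every other term, with mean $q'$, as an equal mixture of $\Ber(q_0)$ and $\Ber(2q'-q_0)$. Reveal the choices of components and the values drawn from the second component. This can only increase the divergence.

If $N$ terms use the first component, the remaining sum $s$ is binomial with parameters $N+1$ and $q_0$ under $Z'$. By symmetry, its likelihood ratio is
\[
1+\frac{(q_1-q_0)\bigl(s/(N+1)-q_0\bigr)}{q_0(1-q_0)}.
\]
The $\chi^2$-divergence, which bounds the KL divergence, is thus $4\Delta^2/((N+1)q_0(1-q_0))$. Finally, $\E[1/(N+1)]\le2/r$ and $q_0(1-q_0)\ge9q/32$.
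\end{proof}

Both parts use $b$ blocks of two items each, and a uniformly random $\sigma\in\{\pm1\}^b$. Agent~$1$ values the two items of block $k$ as $\Ber(q+\sigma_k\Delta)$ and $\Ber(q-\sigma_k\Delta)$. Agent~$2$ has the same two distributions in the opposite order. Agents~$1$ and~$2$ have value $0$ for the remaining $m-2b$ items. All other agents have value $1$ for these items and value $0$ for the block items.

In both parts, the other agents can each be given at least $Tb(q+\Delta)$ in total. Hence $P=b(q+\Delta)$, and an optimal sequence gives every block item to the agent who has the higher mean for it. The utilities of agents~$1$ and~$2$ then have mean $TP$ and variance at most $TP$. Each falls short of $TP$ by at most $\frac12\sqrt{TP}$ in expectation, so
\begin{equation}\label{eq:RT}
R_T\ge\bar R_T-\sqrt{TP}.
\end{equation}

Let $\mathbb P_\sigma$ be the law of the allocations and observations. Let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped, and let $\bar D$ be the average over $\sigma$ of $\sum_k\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^k})$. We have $\ALG\le(U_1(T)+U_2(T))/2$. Each time a block item is not given to the right agent, the mean of this bound falls by at least $\Delta$. No assignment in block $k$ is right under both $\sigma$ and $\sigma^k$. Averaged over these two instances, the expected number of errors in block $k$ is therefore at least $T(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k}))$. By the inequalities of Pinsker and Jensen,
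\begin{equation}\label{eq:assouad}
\E_\sigma[\bar R_T]\ge\Delta bT\Bigl(1-\sqrt{\bar D/(2b)}\Bigr).
\end{equation}

\subsection{Lower Bound for Three or More Agents}

Take $b=\lfloor m/4\rfloor$, $q=1/n$ and $\Delta=\sqrt{bq/(120T)}$. Since $T\ge mn$, we have $\Delta\le q/4$. The other agents can each receive at least $Tm/(2n)-1\ge Tb(q+\Delta)$, as required.

Suppose that agent~$1$ or~$2$ receives $r$ block items in a round. Flipping $\sigma_k$ changes the law of its utility only if it receives exactly one item of block $k$. There are at most $r$ such blocks. By Lemma~\ref{lem:kl}, their divergences sum to at most $30\Delta^2/q$. The chain rule gives $\bar D\le60T\Delta^2/q=b/2$. By \eqref{eq:RT} and \eqref{eq:assouad},
\[
\E_\sigma[R_T]\ge b\sqrt{bqT/480}-\sqrt{2bqT}.
\]
For $m\ge C'$, this is $\Omega(m^{3/2}\sqrt{T/n})$, which proves (i).

\subsection{Lower Bound for Two Agents}

Take $b=\lfloor m/2\rfloor$ and $q=1/2$. In each round, add the number of block items given to agent~$2$ to the observed increment of $U_1-U_2$. The result is an equivalent observation. It is a sum with one Bernoulli term for each allocated block item $e$, equal to $v^t_{1e}$ or $1-v^t_{2e}$. These two variables have the same law. So the law of the observation does not depend on who receives an item, and it depends on $\sigma_k$ only if exactly one item of block $k$ is allocated.

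Suppose that $r\ge1$ block items are allocated and $s=2b-r$ are withheld. At most $\min\{r,s\}$ blocks have exactly one allocated item, and $\min\{r,s\}/r\le s/b$. Let $\bar S$ be the expected total number of withheld block items, averaged over $\sigma$. Lemma~\ref{lem:kl} and the chain rule give $\bar D\le60\Delta^2\bar S/b$.

If allocations are complete, then $\bar D=0$. Taking $\Delta=1/8$ in \eqref{eq:assouad} gives $\E_\sigma[\bar R_T]\ge bT/8$.

In general, each withheld block item lowers the mean of $(U_1+U_2)/2$ by at least $1/4$, so $\E_\sigma[\bar R_T]\ge\bar S/4$. If $\bar S\le b^2/(120\Delta^2)$, then $\bar D\le b/2$. Taking $\Delta=\frac18(b/T)^{1/3}$, we obtain
\[
\E_\sigma[\bar R_T]\ge\min\Bigl\{\frac{b^2}{480\Delta^2},\ \frac{\Delta bT}{2}\Bigr\}=\frac{b^{4/3}T^{2/3}}{16}.
\]
For $T\ge C'$, the term $\sqrt{TP}\le\sqrt{bT}$ in \eqref{eq:RT} is at most half of either bound. This proves (ii). \qed

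\section{Conclusion and Discussion}

With at least three agents, the name of the worst-off agent is enough to learn a max-min fair allocation with regret of order $\sqrt T$. For each fixed number of agents, and with withholding allowed, our bounds are tight in both $m$ and $T$ up to logarithmic factors. With two agents, information has to be bought by withholding items, and learning is impossible when this is forbidden.

We have not determined the dependence on $n$. For $m\ge n$, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of $\tilde O(\sqrt n)$. The gap is larger for $m<n$ and for complete allocations. It is also open whether the optimal dependence on $m$ can be attained in polynomial time (Remark~\ref{rem:poly}). Finally, a loan requires the receiver to hold extra items. It would be interesting to know for which matroid constraints on bundles the $\sqrt T$ rate survives.

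\end{document}
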